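# Distributed Information Bottleneck with Entangled Encoders for Discrete and Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed information bottleneck when the $K$ encoders share entanglement, while the sources, the messages and the decoder remain classical. The observations are conditionally independent given the target. Provided that they are not mutually independent, we show that entanglement strictly enlarges the known information-rate region for i) every discrete source with a positive pmf and ii) every vector Gaussian source. For Gaussian sources we also bound the gain, by a converse that holds for all non-signalling encoders. At equal sum-rate, the relevant information grows by a factor of at most $1+\sqrt{K+1}$. In suitable models, non-signalling encoders gain a factor of order $\sqrt K$, and entangled encoders a factor of order at least $\sqrt{K/\log K}$. For a scalar Gaussian target and unlimited identical sensors, entanglement doubles the relevant information at large sum-rate $R$, from $(1+o(1))\log R$ to $(2+o(1))\log R$.

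## I. Introduction

The information bottleneck (IB) method [1] seeks a short description of an observation that retains as much information as possible about a target $X$. In its distributed version (D-IB), $K$ encoders separately describe observations $Y_1,\ldots,Y_K$ that are independent given $X$. Estella Aguerri and Zaidi [2] characterized the resulting information-rate region. For discrete sources they used the solution of the CEO problem under logarithmic loss [3], and for vector Gaussian sources they proved that Gaussian test channels are optimal; see also [4].

Separate encoding is costly. With unlimited Gaussian sensors, the relevant information grows only as $\log R$ in the sum-rate $R$, and the mean squared error decays only as $1/R$ [5], [6]. Later works extend this phenomenon to other sources and distortion measures [7], [8].

The regions of [2] are exact, and shared randomness does not enlarge them. We ask how far they can be improved if the encoders still cannot communicate, but may measure a quantum state distributed in advance. Entanglement is known to help in communication complexity [9], and entangled or non-signalling correlations help on some multiple access channels [10], [11]. We know of no earlier result of this kind for the D-IB or the Gaussian CEO problem.

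In this paper, we first show that a gain is the rule. For discrete sources with positive pmf, and for vector Gaussian sources, entanglement enlarges the region whenever the observations are dependent (Theorem 1). In the Gaussian case this condition is also necessary. The reason for the gain is that correlating the test channels by an amount $\epsilon$ yields a benefit of order $\epsilon$, while entanglement supplies this correlation at a rate of order $\epsilon^2\log(1/\epsilon)$.

The second part concerns the size of the gain for Gaussian sources. We prove an outer bound for all non-signalling encoders, which is the best possible bound of its form (Theorem 2). With unlimited scalar sensors, it shows that the doubling achieved by entanglement cannot be improved (Theorem 3). Over all vector models with $K$ encoders, the largest non-signalling gain is a factor $\Theta(\sqrt K)$ (Theorem 4). For entangled encoders our bounds leave a gap, of $\log\log R+O(1)$ nats in Theorem 3 and a factor $O(\sqrt{\log K})$ in Theorem 4.

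Our codes rest on Winter's measurement compression [12], which Atif, Heidari and Pradhan combined with binning [13]. The idea that quantum states can make joint sampling cheaper appears in [14]. The state behind Theorems 3 and 4 is the split squeezed vacuum used for distributed sensing in [15]. There the constrained resource is the energy of a physical probe, whereas here the data are classical and the resource is the message length. The converse uses the I-MMSE relation [16] and the single-crossing property of the MMSE [17].

*Notation:* Logarithms are natural. We write $\mathcal K=\{1,\ldots,K\}$, $Y_{\mathcal S}=(Y_k)_{k\in\mathcal S}$, $Y_{-k}=Y_{\mathcal K\setminus k}$ and $Y=Y_{\mathcal K}$, and similarly for other families. For a matrix $M$, $|M|$ is its determinant, $\|M\|$ its operator norm, and $M_{[k]}$ the diagonal block belonging to encoder $k$. For a random vector, $\|V\|_2^2=\mathrm E\|V\|^2$. The von Neumann entropy is $S(\rho)$, and $g(x)=(x+1)\log(x+1)-x\log x$.

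## II. System Model

Let $K\ge2$, and let $(X^n,Y^n)$ consist of $n$ i.i.d. copies of $(X,Y)$, where the $Y_k$ are independent given $X$. In the *discrete model* all alphabets are finite. In the *Gaussian model*, after whitening,
$$Y_k=H_kX+N_k,\qquad X\sim\mathcal{CN}(0,I_d),\quad N_k\sim\mathcal{CN}(0,I),\tag{1}$$
with $X,N_1,\ldots,N_K$ independent.

**Definition 1.** A code is a kernel $P(j_1,\ldots,j_K|y_1^n,\ldots,y_K^n)$ with $j_k\in\{1,\ldots,M_k\}$. It is

- *classical* if each $J_k$ is a function of $Y_k^n$;
- *entangled* if $P=\langle\psi|\bigotimes_k\Lambda_k(j_k|y_k^n)|\psi\rangle$ for a finite-dimensional state $\psi$ and local measurements (POVMs) $\Lambda_k(\cdot|y_k^n)$;
- *non-signalling* if, for each $k$, the marginal of $J_{-k}$ does not depend on $y_k^n$.

The code achieves $(\Delta,R_1,\ldots,R_K)$ if $I(X^n;J)\ge n\Delta$ and $\log M_k\le nR_k$ for all $k$. The information-rate region of each class is the closure of its achievable tuples.

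The decoder sees only $J$ and holds no part of the shared resource. Let $\Delta_{\rm c}(R)\le\Delta_{\rm e}(R)\le\Delta_{\rm ns}(R)$ be the largest relevance $\Delta$ in the three regions subject to $\sum_kR_k\le R$. These functions are nondecreasing, concave by time-sharing, and at most $\min\{R,I(X;Y)\}$.

By [2, Theorem 1], the classical region consists of the tuples that satisfy
$$\Delta\le\sum_{k\in\mathcal S}[R_k-I(Y_k;U_k|X,Q)]+I(X;U_{\mathcal S^c}|Q),\qquad\mathcal S\subseteq\mathcal K,\tag{2}$$
for some time-sharing variable $Q$ and test channels $\prod_kp(u_k|y_k,q)$. By [2, Theorem 2], in the Gaussian model it suffices to take $Q$ constant and $U_k=A_kY_k+Z_k$ with independent $Z_k\sim\mathcal{CN}(0,I)$. The matrix $B_k=I-(I+A_k^HA_k)^{-1}$ ranges over $0\preceq B_k\prec I$, and
$$I(Y_k;U_k|X)=-\log|I-B_k|,\qquad I(X;U)=\log\Big|I+\sum_kH_k^HB_kH_k\Big|.\tag{3}$$

Any test channels achieve relevance $I(X;U)$ at sum-rate $I(Y;U)$. Combining the bounds $\mathcal S=\emptyset$ and $\mathcal S=\mathcal K$ in (2) therefore gives, for $0<\lambda<1$,
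$$\max_R\,[\Delta_{\rm c}(R)-\lambda R]=\max L_\lambda,\qquad L_\lambda:=(1-\lambda)I(X;U)-\lambda\sum_kI(Y_k;U_k|X).\tag{4}$$
Here $L_\lambda=I(X;U)-\lambda I(Y;U)$, and its maximum over test channels is attained. In the discrete model, fixed finite alphabets suffice by the support lemma. In the Gaussian model, $L_\lambda\to-\infty$ when an eigenvalue of some $B_k$ tends to one.

## III. Inner Bounds on the Information-Rate Regions

We first let the $Y_k$ take finitely many values, with $X$ arbitrary. Both of our schemes make part of the randomness of a description known to the decoder beforehand.

**Lemma 1.** Let $U=(U_1,\ldots,U_K)$ be finite-valued and jointly distributed with $X$, and let $\kappa_1,\ldots,\kappa_K$ be real. Suppose that for every $\delta>0$ there are a blocklength $n$ and finite uniform seeds $\nu_k$, independent of each other and of the sources. Suppose also that for each value of $\nu$ there is an entangled code with outputs $\hat U_k\in\mathcal U_k^n$, such that

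1. the laws of $(X^n,\hat U)$ and $(X^n,U^n)$ are within $\delta$ in total variation;
2. $I(\hat U_k;\nu_k)\ge n(\kappa_k-\delta)$ for all $k$.

Then $\Delta_{\rm e}\big(H(U)-\sum_k\kappa_k\big)\ge I(X;U)$. The same holds for non-signalling codes and $\Delta_{\rm ns}$.

*Proof.* By coupling and Fano's inequality, as $\delta\to0$ we have $H(\hat U)=n[H(U)+o(1)]$ and $I(X^n;\hat U)=n[I(X;U)+o(1)]$. The independence assumptions give
$$H(\hat U|\nu)\le H(\hat U)-\sum_kI(\hat U_k;\nu_k),\qquad I(X^n;\hat U|\nu)\ge I(X^n;\hat U).$$
Form a superblock containing one block for each value of $\nu$, and apply Slepian–Wolf coding to the outputs of many independent superblocks. The decoder recovers them at any sum-rate above $H(\hat U|\nu)/n$, and the relevance tends to $I(X^n;\hat U|\nu)/n$. ∎

The next statement is a $K$-encoder, sum-rate version of the scheme of [13].

**Proposition 1.** Let $p(u|y)=\langle\psi|\bigotimes_k\Lambda_k(u_k|y_k)|\psi\rangle$, where $U$ is finite-valued and $\psi$ is finite-dimensional with reduced states $\rho_k$. Then entangled encoders achieve relevance $I(X;U)$ at sum-rate
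$$H(U)-\sum_kH(U_k|Y_k)+\sum_kS(\rho_k).\tag{5}$$

*Proof.* We use [12, Theorem 2], which states the following. Let $\sigma$ be a finite-dimensional state, $\Lambda$ a POVM, and $\chi$ the Holevo information of the ensemble $\{\sqrt\sigma\Lambda(u)\sqrt\sigma\}$. For $\delta>0$ and large $n$, there is a finite family of POVMs with outcomes in $\mathcal U^n$, each having at most $e^{n(\chi+\delta)}$ nonzero elements. A uniformly chosen member produces, within trace distance $\delta$, the same joint state of the outcome and a purification of $\sigma^{\otimes n}$ as does $\Lambda^{\otimes n}$.

At encoder $k$, apply this to
$$\sigma=\sum_{y_k}p(y_k)|y_k\rangle\langle y_k|\otimes\rho_k,\qquad\Lambda(u_k)=\sum_{y_k}|y_k\rangle\langle y_k|\otimes\Lambda_k(u_k|y_k),$$
and let $\nu_k$ index the family. The chain rule gives $\chi\le I(U_k;Y_k)+S(\rho_k)$.

The other encoders' systems, together with a stored copy of $Y^n$, form an extension of $\sigma^{\otimes n}$, and so are obtained from the purification by a channel. Replacing the $K$ measurements one at a time thus changes the law of $(Y^n,U^n)$, and hence that of $(X^n,U^n)$, by at most $K\delta$. Also, $I(\hat U_k;\nu_k)\ge H(\hat U_k)-n(\chi+\delta)$. Lemma 1 applies with $\kappa_k=H(U_k|Y_k)-S(\rho_k)$. ∎

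**Proposition 2.** Let $Z=(Z_1,\ldots,Z_K)$ be finite-valued and independent of the sources. Let $U_k=f_k(Y_k,Z_k)$, where each $f_k(y_k,\cdot)$ is injective. Then non-signalling encoders achieve relevance $I(X;U)$ at sum-rate $H(U)-\sum_kH(Z_k|Z_{-k})$.

*Proof.* See Appendix A. ∎

### A. Memoryless Vector Gaussian D-IB

For Gaussian sources, these schemes allow the noises of the test channels to be correlated across encoders.

**Proposition 3.** In the model (1), let $U_k=A_kY_k+Z_k$, where $Z\sim\mathcal{CN}(0,\Omega)$ is independent of the sources and $\Omega\succ0$. Let $\Sigma_u$ be the covariance of $U$. Then entangled and non-signalling encoders achieve relevance $I(X;U)$ at the respective sum-rates
$$R_{\rm e}=\log|\Sigma_u|-\sum_k\log|\Omega_{[k]}|+2\sum_ig\Big(\frac{\sqrt{\Omega_{ii}(\Omega^{-1})_{ii}}-1}{2}\Big),\tag{6}$$
$$R_{\rm ns}=\log|\Sigma_u|+\sum_k\log|(\Omega^{-1})_{[k]}|,\tag{7}$$
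where $i$ runs over the complex coordinates of $Z$.

*Proof.* Round each real coordinate of $A_kY_k$ and $Z_k$ to the nearest point of $\eta\mathbb Z\cap[-c,c]$. Call the results $\bar Y_k$ and $\bar Z_k$, and put $\bar U_k=\bar Y_k+\bar Z_k$. Let $c\to\infty$ and then $\eta\to0$. Then $\bar U\to U$ in mean square, so $\liminf I(X;\bar U)\ge I(X;U)$. If $d_k$ is the real dimension of $Z_k$, then
$$H(\bar U)+\sum_kd_k\log\eta\le h(U)+o(1),$$
$$H(\bar Z_k)+d_k\log\eta\ge h(Z_k)-o(1),\qquad H(\bar Z_k|\bar Z_{-k})+d_k\log\eta\ge h(Z_k|Z_{-k})-o(1).$$
The first bound follows by adding to $\bar U$ a uniform variable on a grid cell and using the Gaussian maximum entropy bound. The others hold because a cell has volume $\eta^{d_k}$ and clipping removes vanishing entropy. Proposition 2 now gives (7).

For (6), take as wave function the square root $\psi=\sqrt{p_Z}$ of the density of $Z$. Encoder $k$ measures the cell $\bar Z_k$ containing its position, and adds $\bar Y_k$.

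Consider the real or imaginary part of coordinate $i$. Its position has second moment $\Omega_{ii}/2$, and its momentum has second moment $\|\partial\psi\|^2=(\Omega^{-1})_{ii}/2$. After a rescaling that equalizes the two, its mean photon number is $\bar n=(\sqrt{\Omega_{ii}(\Omega^{-1})_{ii}}-1)/2$, so its entropy is at most $g(\bar n)$. By subadditivity, $\sum_kS(\rho_k)$ is at most the last term of (6).

It remains to make the state finite-dimensional. Let $\Pi_k$ project onto the first $m$ eigenvectors of $\rho_k$, and let $p_m=\|\bigotimes_k\Pi_k\psi\|^2$, which tends to one. The reduced states $\rho_k'$ of the normalized projection satisfy $p_m\rho_k'\preceq\Pi_k\rho_k\Pi_k\preceq\rho_k$. Concavity of entropy gives $S(\rho_k')\le S(\rho_k)/p_m$. For fixed $\eta$ and $c$, the law of the measurement outcomes converges as $m\to\infty$. Proposition 1 then gives (6). ∎

## IV. Strict Gain under a Sum-Rate Constraint

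**Theorem 1.** Consider a discrete model with $p(x,y_1,\ldots,y_K)>0$ everywhere, or a Gaussian model. If $Y_1,\ldots,Y_K$ are not mutually independent, there is $\Delta_0<I(X;Y)$ such that
$$\Delta_{\rm e}(R)>\Delta_{\rm c}(R)\qquad\text{whenever}\qquad\Delta_0<\Delta_{\rm c}(R)<I(X;Y).$$
In a Gaussian model with mutually independent observations, the three regions coincide.

The proof uses two lemmas, both under the hypotheses of the first assertion.

**Lemma 2.** For all small $\lambda>0$, no maximizer of $L_\lambda$ has mutually independent descriptions $U_k$.

*Proof. Discrete model.* Suppose otherwise. Maximizers satisfy $I(X;U)\ge I(X;Y)-\lambda H(Y)$. By compactness, there are test channels with independent $U_k$ and $I(X;U)=I(X;Y)$. Then $p(x|y)=p(x|u)$ whenever $p(u|y)>0$.

If $y_k$ and $y_k'$ can both produce $u_k$, it follows from positivity that $p(y_k|\cdot)$ and $p(y_k'|\cdot)$ are proportional. Hence
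$$\frac{p(y_k|x)}{p(y_k)}=\frac{p(u_k|x)}{p(u_k)}\qquad\text{whenever }p(u_k|y_k)>0.$$
Multiplying over $k$ and averaging over $x$ gives $p(y)/\prod_kp(y_k)=p(u)/\prod_kp(u_k)=1$ for every $y$, a contradiction.

*Gaussian model.* At a maximizer, let $D=(I+\sum_kH_k^HB_kH_k)^{-1}$. For a unit vector $w$, the derivative of $L_\lambda$ as $B_k$ moves in the direction $(I-B_k)^{1/2}ww^H(I-B_k)^{1/2}$ is
$$(1-\lambda)\|D^{1/2}H_k^H(I-B_k)^{1/2}w\|^2-\lambda.$$
It cannot be positive. Thus, in every Gaussian model and for every $\lambda\in(0,1)$,
$$\|(I-B_k)^{1/2}H_kD^{1/2}\|^2\le\frac\lambda{1-\lambda}.\tag{8}$$
Since $D^{-1}$ is bounded, $B_kH_k\to H_k$ as $\lambda\to0$. Dependence of the observations means that $H_jH_k^H\ne0$ for some $j\ne k$. So $B_jH_jH_k^HB_k\ne0$ for small $\lambda$. As $B_k=(I+A_k^HA_k)^{-1}A_k^HA_k$, the cross-covariance $A_jH_jH_k^HA_k^H$ of $U_j$ and $U_k$ is nonzero. ∎

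**Lemma 3.** If a maximizer of $L_\lambda$ has dependent descriptions $U$, then entangled encoders achieve a pair $(\Delta,R)$ with $\Delta>I(X;U)$ and $\Delta-\lambda R>\max L_\lambda$.

*Proof. Discrete model.* Remove unused letters, so that $p(u|x)>0$ everywhere. We have
$$L_\lambda=(1-\lambda)H(U)-H(U|X)+\lambda\sum_kH(U_k|Y_k).$$
All $p(u_k|y_k)$ are positive. Otherwise, moving mass $\epsilon$ to a zero entry would increase the last term by order $\epsilon\log(1/\epsilon)$ and change the others by $O(\epsilon)$.

In each $\mathbb R^{\mathcal U_k}$ choose an orthogonal basis containing the constant vector, and expand $\log p(u)$ in the product basis. Among the terms with nonzero coefficient, pick one, $\prod_{k\in\mathcal S}\varphi_k(u_k)$, with the most nonconstant factors. Each $\varphi_k$ sums to zero, and dependence gives $|\mathcal S|\ge2$. By maximality,
$$b:=-\sum_{u_{\mathcal S}}\prod_{k\in\mathcal S}\varphi_k(u_k)\log p(u)$$
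is nonzero and does not depend on $u_{\mathcal S^c}$. Rescale the $\varphi_k$ so that $b>0$ and $|\varphi_k(u_k)|\le p(u_k|y_k)$ for all $u_k,y_k$.

Give the encoders in $\mathcal S$ the qubit state $\cos\epsilon\,|0\cdots0\rangle+\sin\epsilon\,|1\cdots1\rangle$ and the POVMs
$$\Lambda_k(u_k|y_k)=\begin{pmatrix}p(u_k|y_k)&\varphi_k(u_k)\\\varphi_k(u_k)&p(u_k|y_k)\end{pmatrix}.$$
The other encoders keep their test channels. The joint channel becomes
$$p(u|y)+\sin(2\epsilon)\prod_{k\in\mathcal S}\varphi_k(u_k)\prod_{k\notin\mathcal S}p(u_k|y_k).$$
Each $H(U_k|Y_k)$ is unchanged, and $H(U)$ increases by $2b\epsilon+O(\epsilon^2)$. The entropy $H(U|X)$ changes by $O(\epsilon^2)$, because $\log p(u|x)$ is a sum of functions of single coordinates and $|\mathcal S|\ge2$. Finally, $S(\rho_k)=O(\epsilon^2\log(1/\epsilon))$. By (5), the relevance increases and
$$\Delta-\lambda R=\max L_\lambda+2(1-\lambda)b\epsilon+O(\epsilon^2\log(1/\epsilon)).$$

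*Gaussian model.* Let $C$ be $\Sigma_u^{-1}$ with its diagonal blocks set to zero. Dependence gives $C\ne0$. Use Proposition 3 with $\Omega=I+\epsilon C$. Then $\Omega_{[k]}=I$ and $(\Omega^{-1})_{ii}=1+O(\epsilon^2)$, so the last term of (6) is $O(\epsilon^2\log(1/\epsilon))$. The conditional covariance $\Sigma_{u|x}$ was block diagonal, so its log-determinant changes by $O(\epsilon^2)$. Hence $\Delta$ and $R_{\rm e}$ both increase by $\epsilon\operatorname{tr}C^2+o(\epsilon)$. Since $\lambda<1$, the claim follows. ∎

*Proof of Theorem 1.* Let Lemma 2 hold for $0<\lambda\le\lambda_0$. Let $(\Delta_0,R_0)$ be the pair achieved by a maximizer of $L_{\lambda_0}$. Lemma 3 shows that $\Delta_0<I(X;Y)$.

Suppose that $\Delta_{\rm e}(R)=\Delta_{\rm c}(R)\in(\Delta_0,I(X;Y))$. A supporting line of $\Delta_{\rm e}$ at $R$, of slope $\lambda$, also supports $\Delta_{\rm c}$. We have $\lambda\le\lambda_0$ because $R>R_0$, and $\lambda>0$ because $\sup\Delta_{\rm c}=I(X;Y)$. By (4), every entangled pair $(\Delta',R')$ then satisfies $\Delta'-\lambda R'\le\max L_\lambda$. This contradicts Lemma 3.

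For the last assertion, put $X_k=H_kX$. The pairs $(X_k,Y_k)$ are independent. For a non-signalling code, let $T_k=(J,X_1^n,\ldots,X_{k-1}^n)$. Then $I(X^n;J)=\sum_kI(X_k^n;T_k)$, and $T_k-Y_k^n-X_k^n$ is a Markov chain. Moreover $I(Y_k^n;T_k)\le nR_k$, since $Y_k^n$ is independent of $(J_{-k},X_{-k}^n)$. The single-encoder IB converse bounds $I(X_k^n;T_k)/n$ by the IB function of $(X_k,Y_k)$ at rate $R_k$. Separate classical codes attain the sum of these values. ∎

**Remark 1.** In the discrete construction, the correlation is proportional to the amplitude $\sin\epsilon$, whereas its cost is the entropy of the probability $\sin^2\epsilon$. Shared randomness admits no such gain, since revealing it to the decoder reduces it to time-sharing.

## V. Size of the Gain for the Vector Gaussian D-IB

**Theorem 2.** In the model (1), every tuple in the non-signalling region satisfies
$$4d\sinh\Big(\frac\Delta{2d}\Big)\le\sum_k\sqrt{s_k}\,R_k,\qquad s_k=\|H_k\|^2.\tag{9}$$
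For every $d$ and $\Delta>0$, the left side is the infimum of the right side over all $K$, all models (1), and all non-signalling tuples of relevance $\Delta$.

The bound (9) also holds if the noise $N$ is jointly $\mathcal{CN}(0,\Sigma)$ with arbitrary $\Sigma\succ0$, on taking $s_k=\|H_k^H(\Sigma^{-1})_{[k]}H_k\|$.

The bound is proved in Appendix B, and its tightness in Section V-A.

Next, consider the *symmetric model* $Y_k=\sqrt s\,X+N_k$ with $d=1$. A superscript $\infty$ denotes the supremum over $K$.

**Theorem 3.** In the symmetric model with fixed $s>0$, as $R\to\infty$,
$$\Delta_{\rm c}^\infty(R)=\log(sR)+o(1),$$
$$\log\frac{sR^2}{2\log R}-o(1)\le\Delta_{\rm e}^\infty(R)\le\Delta_{\rm ns}^\infty(R)=\log\frac{sR^2}4+o(1).$$

The first line is the logarithmic-loss form of the law in [6], and is included for comparison.

Finally, let $\Gamma_{\rm e}(K)$ be the supremum of $\Delta_{\rm e}(R)/\Delta_{\rm c}(R)$ over all $R>0$ and all models (1) with $K$ encoders and $I(X;Y)>0$, in any dimensions. Define $\Gamma_{\rm ns}(K)$ likewise.

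**Theorem 4.** For every $K\ge2$,
$$\frac{\sqrt K}4\le\Gamma_{\rm ns}(K)\le1+\sqrt{K+1}.$$
Moreover, $\big(\tfrac12-o(1)\big)\sqrt{K/\log K}\le\Gamma_{\rm e}(K)\le\Gamma_{\rm ns}(K)$ as $K\to\infty$.

### A. Test Channels Whose Noises Cancel

In the symmetric model, take $\alpha>0$, $\gamma\ge1$, and
$$A_k=\sqrt{\alpha/K},\qquad\Omega=I-(1-1/\gamma)\mathbf 1\mathbf 1^T/K.$$
This divides the variance of $\sum_kZ_k$ by $\gamma$ and leaves the orthogonal directions unchanged. Diagonalizing gives
$$\Delta=\log\Big(1+\frac{s\alpha\gamma}{1+\alpha\gamma/K}\Big),\tag{10}$$
$$\log|\Sigma_u|=\Delta+(K-1)\log\Big(1+\frac\alpha K\Big)+\log\Big(\frac1\gamma+\frac\alpha K\Big)\le\Delta+\alpha.\tag{11}$$
Also, $1-1/K\le\Omega_{kk}\le1$ and $(\Omega^{-1})_{kk}=1+(\gamma-1)/K$. The argument of $g$ in (6) is therefore at most $\gamma/(4K)$. Using $g(x)\le x+x\log(1+1/x)$ and $-K\log(1-1/K)\le2$, we obtain
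$$R_{\rm ns}\le\Delta+\alpha+\gamma,\qquad R_{\rm e}\le\Delta+\alpha+2+\frac\gamma2\Big[1+\log\Big(1+\frac{4K}\gamma\Big)\Big].\tag{12}$$
For classical codes, (2), (3) and $B_k\le-\log(1-B_k)$ give
$$\Delta_{\rm c}(R)\le\log(1+sR).\tag{13}$$

*Tightness in Theorem 2.* Fix $\theta>0$ and take $s=e^{-\theta}$, $\gamma=e^\theta$, $\alpha=\gamma-1$. As $K\to\infty$, (10) tends to $\theta$. By (7) and (11),
$$R_{\rm ns}\to\theta+\alpha-\log\gamma+\gamma-1=2(e^\theta-1),$$
so $\sqrt s\,R_{\rm ns}\to4\sinh(\theta/2)$. Taking $d$ independent copies with $\theta=\Delta/d$ proves the claim. ∎

*Proof of Theorem 3.* The upper bounds are (13) and (9). For the lower bounds, fix $\epsilon>0$, put $r=(1-\epsilon)R$, and choose:

- for classical codes, $\gamma=1$, $\alpha=r$, and $K\to\infty$;
- for non-signalling codes, $\alpha=\gamma=r/2$, and $K\to\infty$;
- for entangled codes, $\alpha=r/2$, $\gamma=r/\log R$, and $K=\lceil R^2\rceil$.

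In each case, (11) and (12) bound the sum-rate by $r+o(R)$, which is at most $R$ for large $R$. Also $\alpha\gamma/K\to0$. Substitute in (10) and let $\epsilon\to0$. ∎

*Lower bounds in Theorem 4.* Take $\alpha\gamma=K$, so that $\Delta=\log(1+sK/2)$, and let $s\to0$. By (13), the ratio to the classical relevance is in the limit at least $K/(2\bar R)$, where $\bar R$ is the bound in (12) with $\Delta=0$. For non-signalling codes, $\alpha=\gamma=\sqrt K$ gives $\bar R=2\sqrt K$. For entangled codes, $\gamma=2\sqrt{K/\log K}$ gives $\bar R=(1+o(1))\sqrt{K\log K}$. ∎

**Remark 2.** Theorem 3 carries over to the quadratic Gaussian CEO problem. Our decoder recovers the quantized descriptions and may apply the linear estimator of $X$ to them. These estimates are bounded for each fixed quantizer, so the mean squared error tends to $e^{-\Delta}$ in the limits of Section III. Conversely, mean squared error $D$ requires relevance at least $\log(1/D)$. With unlimited entangled encoders in the symmetric model, the optimal error thus satisfies
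$$\frac{4-o(1)}{sR^2}\le D\le\frac{(2+o(1))\log R}{sR^2},$$
in place of the classical $(1+o(1))/(sR)$.

### B. Derivation of the Upper Bound in Theorem 4

We first turn (9) into a bound that remains useful at very low signal-to-noise ratio.

**Lemma 4.** In the model (1), if $\|H_k\|^2\le s$ for all $k$, where $s>0$, then
$$\Delta_{\rm ns}(R)\le\sqrt{K+1}\,\frac s{1+s}\,R.$$

*Proof.* For $s>K$ this follows from $\Delta_{\rm ns}(R)\le R$. For $1/K\le s\le K$, (9) gives $\Delta_{\rm ns}(R)\le\sqrt s\,R/2$, and $(1+s)/(2\sqrt s)\le\sqrt{K+1}$.

Let $s<1/K$. We insert a Gaussian vector $V$ between $X$ and $Y$. Stack the $H_k$ into $H$, and put
$$m=\frac1{Ks}>1,\qquad T=H^HH\preceq\frac1mI,\qquad F=\Big[\frac1m(I+mT)(I+T)^{-1}\Big]^{1/2}.$$
Then $\frac1mI\preceq F^2\preceq\frac2{m+1}I$. Let $G=HF^{-1}$ and $\Sigma=I+HH^H-GG^H$. A singular value decomposition of $H$ shows that $\Sigma\succ0$ and
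$$\Sigma^{-1}=I+(m-1)H(I+T)^{-1}H^H.$$
With independent $V\sim\mathcal{CN}(0,I)$, $N'\sim\mathcal{CN}(0,I-F^2)$ and $N''\sim\mathcal{CN}(0,\Sigma)$, the pair
$$X=FV+N',\qquad Y=GV+N''$$
has the law (1). We have $\|G_k\|^2\le ms=1/K$ and $(\Sigma^{-1})_{[k]}\preceq(1+1/K)I$. The correlated-noise form of Theorem 2 gives
$$I(V^n;J)\le\frac{\sqrt{K+1}}{2K}\,nR.$$
The Gaussian IB function has initial slope equal to the largest squared canonical correlation [18]. Since $J-V^n-X^n$ is a Markov chain, this gives $I(X^n;J)\le\|F\|^2I(V^n;J)$. Finally, $\|F\|^2\le2Ks/(1+Ks)\le2Ks/(1+s)$. ∎

Now fix a model and $R>0$, and put $\lambda=\Delta_{\rm c}(R)/R>0$. If $\lambda=1$ there is nothing to prove. Otherwise, choose Gaussian test channels that maximize $L_\lambda$.

We may assume that $I(X;U)\le\Delta_{\rm c}(R)$. This is clear if $I(Y;U)\le R$. If $I(Y;U)>R$, concavity of $\Delta_{\rm c}$ gives $L_\lambda\le0$, so the choice $B_k=0$ for all $k$ is also a maximizer.

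Given a non-signalling code of sum-rate $R$, generate $U^n$ from these test channels with fresh noise, and condition on $U^n=u^n$. Each letter of $X$ then has covariance $D$, as in (8). Given also $X$, the $Y_k$ are independent, with mean $(I-B_k)(H_kX+A_k^Hu_k)$ and covariance $I-B_k$.

After local shifts and whitening, this is a model (1) with matrices $(I-B_k)^{1/2}H_kD^{1/2}$, and the code remains non-signalling. By (8), Lemma 4 applies with $s/(1+s)=\lambda$. Therefore
$$\frac1nI(X^n;J)\le I(X;U)+\frac1nI(X^n;J|U^n)\le\Delta_{\rm c}(R)+\sqrt{K+1}\,\lambda R.$$
Since $\lambda R=\Delta_{\rm c}(R)$, this completes the proof of Theorem 4. ∎

## VI. Numerical Results

Consider the symmetric model with $s=1$ and the target $\Delta=\log(1+K/2)$, which retains half of the signal-to-noise ratio of the raw observations. By (2) and (3), the least classical sum-rate is $\Delta+K\log2$. The table compares it with (12) and (9), in nats per sample. We use $(\alpha,\gamma)=(2\sqrt K,\sqrt K/2)$ for entangled codes and $\alpha=\gamma=\sqrt K$ for non-signalling codes.

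| $K$ | Classical optimum | Entangled, achievable | Non-signalling, achievable | Lower bound (9) |
|---|---|---|---|---|
| $10^2$ | 73.2 | 39.5 | 24.0 | 14.0 |
| $10^4$ | 6,940 | 403 | 209 | 141 |
| $10^6$ | 693,160 | 4,512 | 2,014 | 1,414 |

The entangled scheme meets this target with a rate per encoder that tends to zero as $K$ grows. Classical encoders need more than one bit each on average.

## Appendix A: Proof of Proposition 2

Put $\kappa_k=H(Z_k|Z_{-k})$ and fix $0<\delta<1$. In this appendix $y_k$ and $z_k$ denote $n$-sequences, and $f_k$ acts letter by letter.

Let $\pi$ be the law of $Z^n$ conditioned on its joint type being within $n^{-1/3}$ of $P_Z$. It is within $o(1)$ of the i.i.d. law. Each $\pi(\cdot|z_{-k})$ is a mixture of uniform laws on conditional type classes of size $e^{n\kappa_k+o(n)}$. Hence $\pi(z_k|z_{-k})\le e^{-n(\kappa_k-\delta)}$ for large $n$.

Let $m_k=\lceil e^{n(\kappa_k-2\delta)}\rceil$, and draw uniformly random functions $b_k:\mathcal U_k^n\to\{1,\ldots,m_k\}$. For an input $y_k$ and a seed $\nu_k\in\{1,\ldots,m_k\}$, define
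$$w_k(z_k)=m_k\,\mathbb 1\{b_k(f_k(y_k,z_k))=\nu_k\}.$$
The sum $\sum_{z_k}\pi(z_k|z_{-k})w_k(z_k)$ equals one if $m_k=1$. Otherwise it has mean one, and its terms are at most $2e^{-n\delta}$ and independent, by injectivity. By the Chernoff bound, it lies within $e^{-n\delta/4}$ of one except with doubly exponentially small probability.

There are only exponentially many tuples $(k,y_k,\nu_k,z_{-k})$, so we may fix functions $b_k$ for which this holds for all of them. Since $w_k\ge0$, removing one factor at a time gives, uniformly over disjoint $\mathcal A,\mathcal B\subseteq\mathcal K$ and all arguments,
$$\mathrm E_\pi\Big[\prod_{k\in\mathcal B}w_k(Z_k^n)\,\Big|\,z_{\mathcal A}\Big]=1+o(1).\tag{14}$$

Introduce an erasure symbol $\perp$ and the signed weights
$$q_k(z_k|z_k)=(1-\delta)w_k(z_k),\qquad q_k(\perp|z_k)=1-(1-\delta)w_k(z_k),$$
with all other weights zero. Define
$$P(o_1,\ldots,o_K|y,\nu)=\mathrm E_\pi\prod_kq_k(o_k|Z_k^n).$$
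Summing over $o_k$ removes the only factor that depends on $y_k$. So $P$ is normalized and non-signalling.

It is also nonnegative for large $n$. Suppose that the encoders in $\mathcal A$ output $z_{\mathcal A}$ and all others output $\perp$. Expanding the product over $\mathcal A^c$ and using (14) shows that this outcome has weight
$$\pi(z_{\mathcal A})\prod_{k\in\mathcal A}(1-\delta)w_k(z_k)\cdot\big(\delta^{|\mathcal A^c|}+o(1)\big)\ge0.$$

Let $\hat U_k=f_k(y_k,o_k)$, or a fixed word if $o_k=\perp$. Averaging over the seeds replaces every $w_k$ by one. The outputs are then a sample from $\pi$, independent of the sources, in which each $o_k$ is erased with probability $\delta$. Thus condition 1 of Lemma 1 holds with error $K\delta+o(1)$.

Unless $o_k$ is erased, $\nu_k=b_k(\hat U_k)$. Fano's inequality gives $I(\hat U_k;\nu_k)\ge(1-\delta)\log m_k-\log2$. Since $\delta$ is arbitrary, Lemma 1 applies. ∎

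## Appendix B: Proof of the Bound in Theorem 2

We treat a general noise covariance $\Sigma$. Fix a non-signalling code. We drop the superscript $n$, let matrices act letter by letter, and put $\ell=nd$ and $\theta=I(X;J)/\ell$.

For $t\ge0$, let $W=\sqrt t\,X+N_0$ with independent $N_0\sim\mathcal{CN}(0,I_\ell)$. Define
$$\xi_k=H_k^H(\Sigma^{-1}N)_k,\qquad v_k=\mathrm E[\xi_k|J,W],$$
$$\mu=\mathrm E[X|J,W]-\mathrm E[X|W],\qquad\mu_k=\mathrm E[X|J_{-k},W]-\mathrm E[X|W],$$
$$M(t)=\frac1\ell\|X-\mathrm E[X|J,W]\|_2^2,\qquad\phi(t)=1-(1+t)M(t)=\frac{1+t}\ell\|\mu\|_2^2.$$

*Step 1: two independence relations.* The vector $(\Sigma^{-1}N)_k$ is uncorrelated with $N_{-k}$, and hence independent of $(X,Y_{-k},W)$. By the non-signalling property,
$$\xi_k\text{ is independent of }(X,J_{-k},W).\tag{15}$$
Next, the Gaussian vector $X-\sqrt tN_0-\sum_k\xi_k$ is uncorrelated with both $Y$ and $W$. It is therefore independent of $(J,W)$. Since $X-\sqrt tN_0=(1+t)(X-\mathrm E[X|W])$, we obtain
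$$(1+t)\mu=\sum_kv_k.\tag{16}$$

*Step 2: a bound for each $t$.* By (15), $\mathrm E[v_k^H\mu_k]=\mathrm E[\xi_k^H\mu_k]=0$. With (16), this gives
$$\ell\phi(t)=\sum_k\mathrm E[v_k^H(\mu-\mu_k)]\le\sum_k\|v_k\|_2\,\|\mu-\mu_k\|_2.\tag{17}$$
The covariance of $\xi_k$ is $H_k^H(\Sigma^{-1})_{[k]}H_k\preceq s_kI$, and terms with $s_k=0$ vanish. For $s_k>0$, a law with mean $a$ has divergence at least $\|a\|^2/s_k$ from the law of $\xi_k$. This is the Donsker–Varadhan inequality with the test function $2\operatorname{Re}(a^H\xi_k)/s_k$. Applying it to the posterior law of $\xi_k$ yields
$$\|v_k\|_2^2\le s_kI(\xi_k;J,W)\le s_kI(\xi_k;J,X)=s_kc_k,\qquad c_k:=I(\xi_k;J_k|J_{-k},X),\tag{18}$$
where the equality uses (15).

*Step 3: integration over $t$.* For a finite-valued variable $L$ with $L-X-W$ a Markov chain, the I-MMSE relation [16] gives
$$I(X;L)=\lim_{t\to\infty}I(W;L)=\int_0^\infty\|\mathrm E[X|L,W]-\mathrm E[X|W]\|_2^2\,dt.$$
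Apply this to $J$ and to $J_{-k}$, and use $\|\mu-\mu_k\|_2^2=\|\mu\|_2^2-\|\mu_k\|_2^2$. We get
$$\int_0^\infty\frac{\phi(t)}{1+t}\,dt=\theta,\qquad\int_0^\infty\|\mu-\mu_k\|_2^2\,dt=e_k:=I(X;J_k|J_{-k}).\tag{19}$$
The quantities $c_k$ and $e_k$ share one budget:
$$c_k+e_k=I(X,\xi_k;J_k|J_{-k})\le nR_k.$$
By (17)–(19) and Minkowski's inequality in $L^2(0,\infty)$,
$$\ell\,\|\phi\|_{L^2}\le\sum_k\sqrt{s_kc_ke_k}\le\frac n2\sum_k\sqrt{s_k}\,R_k.\tag{20}$$

*Step 4: comparison with a Gaussian description.* Let $\Phi$ be the real $2\ell\times2\ell$ covariance of $X$ given $(J,W)$. The derivative of the MMSE is $\ell M'(t)=-2\,\mathrm E\operatorname{tr}\Phi^2$ [17], [19]. By the Cauchy–Schwarz and Jensen inequalities, $M'\le-M^2$. Thus $1/M(t)-t$ is nondecreasing.

Put $\phi_0(t)=(e^\theta-1)/(e^\theta+t)$. The function
$$f(t)=\frac{\phi(t)-\phi_0(t)}{1+t}=\frac1{e^\theta+t}-M(t)$$
is first nonpositive and then nonnegative. By (19), its integral is zero. Since $(1+t)\phi_0(t)$ is bounded and nondecreasing,
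$$\int_0^\infty\phi_0(\phi-\phi_0)\,dt=\int_0^\infty(1+t)\phi_0\,f\,dt\ge0.$$
The Cauchy–Schwarz inequality now gives
$$\|\phi\|_{L^2}\ge\|\phi_0\|_{L^2}=(e^\theta-1)e^{-\theta/2}=2\sinh(\theta/2).$$
Substituting in (20), with $\ell=nd$ and $\theta\ge\Delta/d$, proves (9). ∎
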